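\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\conf}{\mathfrak{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\rd}{\operatorname{rd}}

\title{Single bits versus long blocks at broadcast rates near two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender broadcasts to receivers who each want one of $n$ data blocks and
already hold some of the others. Let $\beta_1$ be the optimal code length for
one-bit blocks, $\beta^*$ the optimal length per copy for many disjoint copies
of the one-bit problem, and $\beta$ the optimal length per bit for long blocks.
Alon, Hassidim, Lubetzky, Stav and Weinstein found networks with $\beta=2$ in
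which $\beta^*$ and $\beta_1$ are logarithmic in $n$.

We show that for every fixed $\epsilon>0$ there are networks with
$\beta\le 2+\epsilon$ and
$\beta_1\ge\beta^*\ge\exp\big(\Omega(\sqrt{\log n/\log\log n})\big)$. The lower
bound covers all codes, linear or not. The construction is probabilistic and
uses $2^{n^{o(1)}}$ receivers. The slack $\epsilon$ is necessary, and among
networks of bounded weak fractional hyperclique-cover number, which include
ours, the exponent is optimal up to a factor $O(\sqrt{\log\log n})$. We also
give undirected Index Coding instances with $\beta^*\le2+o(1)$ and unbounded
$\beta_1$.

The main proof combines a blowing-up lemma for overlapping sets of coordinates
with an inequality for rotation-invariant submodular functions on the sphere.
\end{abstract}

\section{Introduction}

In the source coding problem of Birk and Kol \cite{BK}, one broadcast has to
satisfy many receivers, and the sender saves communication by exploiting what
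they already know. This paper asks how much the savings depend on the length of
the data blocks.

We use the model of Alon, Hassidim, Lubetzky, Stav and Weinstein \cite{AHLSW}.
A \emph{broadcast network} is a directed hypergraph $H=(V,E)$ with $|V|=n$ and
$|E|=m$. The sender has a block $x_i\in\{0,1\}^t$ for each $i\in V$. An edge
$(i,J)$, with $J\subseteq V\setminus\{i\}$, represents a receiver who must
recover $x_i$ from the broadcast and from $x_J=(x_j)_{j\in J}$. Several
receivers may want the same block. The case of one receiver per block is
\emph{Index Coding} \cite{BBJK}. An undirected graph defines such an instance,
in which every vertex knows the blocks of its neighbors.

Write $\beta_t(H)$ for the least number of bits in a broadcast that satisfies
all receivers on all inputs, and $t\cdot H$ for $t$ disjoint copies of $H$. The
limits
\[
\beta(H)=\lim_{t\to\infty}\frac{\beta_t(H)}{t},\qquad
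\beta^*(H)=\lim_{t\to\infty}\frac{\beta_1(t\cdot H)}{t}
\]
exist and satisfy $\beta\le\beta^*\le\beta_1$. The first is the
\emph{broadcast rate}.

Inputs $x,y$ are \emph{confusable} if $x_i\ne y_i$ and $x_J=y_J$ for some
$(i,J)\in E$. For $t=1$ this relation defines the \emph{confusion graph}
$\conf(H)$ on $\{0,1\}^V$, and $\beta_1(H)=\lceil\log\chi(\conf(H))\rceil$.
(Throughout, $\log$ is to base $2$.) Call a set of inputs \emph{unconfusable}
if it contains no confusable pair, and let $\gamma$ be the largest size of an
unconfusable subset of $\{0,1\}^V$. By \cite[Theorem 1.1]{AHLSW} and its proof,
\begin{equation}\label{eq:gamma}
\beta^*(H)=n-\log\gamma=\log\chi_f(\conf(H)).
\end{equation}

\subsection{Our Results}

The advantage of long blocks was established in \cite[Theorem 1.4]{AHLSW},
whose proof gives networks with $\beta=2$ and $\beta^*=\beta_1=\log(n+1)$. Our
main result is that at any fixed rate above $2$, the cost of single bits can
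exceed every power of $\log n$.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $c>0$ such that for all large $n$ some
broadcast network $H$, with at most $n$ blocks and $2^{n^{o(1)}}$ receivers,
satisfies
\[
\beta(H)\le2+\epsilon\qquad\text{and}\qquad
\beta_1(H)\ge\beta^*(H)\ge\exp\left(c\sqrt{\frac{\log n}{\log\log n}}\right).
\]
\end{theorem}

Since $\beta_t\ge\beta_1$, any code of bounded rate for these networks needs
blocks of length $\exp(\Omega(\sqrt{\log n/\log\log n}))$. Unlike the networks
of \cite{AHLSW}, ours involve a random choice.

Theorem \ref{thm:main} is one case of a trade-off that holds at all rates above
$2$. A set $S\subseteq V$ \emph{serves} the receiver $(i,J)$ if
$i\in S\subseteq J\cup\{i\}$. This receiver can then decode from the sum of the
blocks in $S$. Let $\psi_f(H)$ be the least $r$ for which some random subset of
$V$ serves each receiver with probability at least $1/r$. This is the weak
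fractional hyperclique-cover number of \cite{BKL1}, where we let receivers who
want the same block share a hyperclique.

\begin{theorem}\label{thm:tradeoff}
For every $\epsilon>0$ there is $C$ such that the following holds for all real
$r\ge2+\epsilon$ and all integers $k\ge2$. There is a broadcast network $H$
with at most $r^{Ck^2\log k}$ blocks and at most $2^{r^{Ck}}$ receivers for
which
\[
\beta(H)\le r,\qquad \psi_f(H)\le r,\qquad \beta^*(H)\ge r^k .
\]
\end{theorem}

In particular, $\beta^*$ can exceed any fixed power of $\beta$ while being
polynomially large in $n$. The next theorem limits possible improvements.

\begin{theorem}\label{thm:upper}
Let $H$ have $n\ge2$ blocks and any number of receivers.
\begin{enumerate}[(i)]
\item If $\psi_f(H)\le r$, where $2\le r\le n$, then
$\beta_1(H)\le\exp\big(O(\sqrt{\log n\,\log r})\big)$.
\item If $\beta(H)\le2+\frac1{4q}$ for a positive integer $q$, then
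$\beta_1(H)\le\lceil8n^{1/q}\ln n\rceil$.
\end{enumerate}
\end{theorem}

By (i), the conditions $\psi_f\le r$ and $\beta^*\ge r^k$ force
$n\ge r^{\Omega(k^2)}$. Thus the number of blocks in Theorem
\ref{thm:tradeoff} is optimal up to the factor $O(\log k)$ in the exponent. By
(ii), $\beta=2$ implies $\beta_1=O(\log n)$, so Theorem \ref{thm:main} fails
for $\epsilon=0$.

A simpler use of the same geometry concerns the other inequality,
$\beta^*\le\beta_1$. The networks of \cite[Theorem 1.3]{AHLSW} have
$\beta^*<3$ and unbounded $\beta_1$, with many receivers per block. That paper
asks whether $\chi(\conf)/\chi_f(\conf)$ can be unbounded for graphs. It can,
even for undirected graphs with bounded $\beta^*$.

\begin{theorem}\label{thm:graphs}
There is an infinite family of undirected graphs $G$ with
$\beta^*(G)\le2+o(1)$ and $\beta_1(G)\ge(1-o(1))\log\log n$, where $n$ is the
number of vertices.
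\end{theorem}

\subsection{Related Work}

To our knowledge, the logarithmic gap of \cite{AHLSW} is the largest in the
literature between $\beta$ and $\beta^*$, or $\beta_1$, for networks of bounded
rate. Blasiak, Kleinberg and Lubetzky \cite{BKL1} obtained graphs with
$\beta^*-\beta=\Theta(n)$, in which the ratio $\beta^*/\beta$ is a constant.
They also characterized the networks with $\beta=2$, and Theorem
\ref{thm:upper}(ii) can be viewed as an approximate version of the coding
scheme behind that characterization. Polynomial gaps between linear and
non-linear codes were proved by Lubetzky and Stav \cite{LS} for scalar codes,
and in \cite{BKL2} for vector codes. Here the comparison runs the other way: a
linear code on long blocks outperforms every code on single bits.

Our lower bound uses submodularity of entropy, as do \cite{BKL1,BKL2}.
Submodularity alone cannot separate $\beta^*$ from $\beta$, since it holds for
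every block length. The block length enters through Lemma \ref{lem:agree}, which
will show that a short code must also help certain receivers who are absent from
the network. That lemma is modeled on Marton's proof of the blowing-up lemma
\cite{Mar}, and uses Shearer's inequality in the form applied to read-$k$
families by Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS}.

The absent receivers come from the Borsuk graph of Erd\H{o}s and Hajnal
\cite{EH}, which joins nearly antipodal points of a sphere. Graphs of this kind
are known to have polynomially large chromatic number \cite{FLS}. For related
generalized Kneser graphs, Haviv \cite{Hav} and Golovnev and Haviv \cite{GH}
proved polynomial lower bounds on linear codes by algebraic methods. Lemma
\ref{lem:sphere} plays the corresponding role for arbitrary codes.

\section{Polymatroids and unconfusable sets}

A \emph{polymatroid} is a monotone submodular function $\rho$ on the finite
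subsets of a ground set, with $\rho(\emptyset)=0$. The quantity
$\rho(X\mid Y)=\rho(X\cup Y)-\rho(Y)$ is non-negative and non-increasing in $Y$.
Consequently
\begin{equation}\label{eq:triangle}
\rho(X\mid Z)\le\rho(X\mid Y\cup Z)+\rho(Y\mid Z)\le\rho(X\mid Y)+\rho(Y\mid Z).
\end{equation}

Let $A$ be a non-empty set of inputs with $t$-bit blocks, and let $X$ be
uniform on $A$. With $\Ent$ denoting entropy in bits, put
$\rho_A(S)=|S|-\frac1t\Ent(X_S\mid X_{V\setminus S})$. By the chain rule, for
$i\notin T$,
\begin{equation}\label{eq:marginal}
\rho_A(i\mid T)=1-\tfrac1t\,\Ent\big(X_i\mid X_{V\setminus(T\cup\{i\})}\big).
\end{equation}
This lies in $[0,1]$ and is non-increasing in $T$. Hence $\rho_A$ is a
polymatroid on $V$, and $\rho_A(V)=n-\frac1t\log|A|$. We call
$T=V\setminus(J\cup\{i\})$ the \emph{unknown set} of the receiver $(i,J)$. If
$A$ is unconfusable, then $\rho_A(i\mid T)=1$ for each receiver.

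The first lemma will give lower bounds on \eqref{eq:marginal} for other pairs
$i,T$. The \emph{density} of $B\subseteq\{0,1\}^T$ is $|B|/2^{|T|}$.

\begin{lemma}\label{lem:agree}
Let $0<\eta<1$ and $s\ge1$. Let $W_1,\ldots,W_N$ be subsets of a finite set $T$,
with each element of $T$ in at most $s$ of them. Suppose that the densities of
$A_0,A_1\subseteq\{0,1\}^T$ satisfy
\[
\alpha_0\alpha_1\ge\exp\big(-\eta^{3s+1}N/(2s)\big).
\]
Then there are $x\in A_0$ and $y\in A_1$ with $x_{W_a}=y_{W_a}$ for at least
$(1-\eta)N$ indices $a$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on a set $B$ of density $\alpha>0$ in a binary cube. For a
set $W$ of coordinates, define $f(z)=2^{|W|}\Pr[X_W=z]$ on $\{0,1\}^W$. Fixing
the coordinates in $W$ to $z$ turns $B$ into a set of density $\alpha f(z)$ in
the remaining cube. With expectations taken over uniform $z$, let
\[
\Delta_B(W)=\E f\ln f=(|W|-\Ent(X_W))\ln2
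\le\ln 2\sum_{u\in W}\big(1-\Ent(X_u\mid X_{<u})\big),
\]
where all coordinates of the cube are ordered arbitrarily. The terms on the
right are non-negative, and their sum over all coordinates, times $\ln2$, is
$\ln(1/\alpha)$. So for any family of sets that covers each coordinate at most
$s$ times,
\begin{equation}\label{eq:shearer}
\sum_W\Delta_B(W)\le s\ln(1/\alpha).
\end{equation}
Also, $f\ln f\ge2f-2\sqrt f$ and $\E f=1$ give
$\Delta_B(W)\ge\E(\sqrt f-1)^2$.

We process the sets $W_a$ one at a time. Each step fixes the free coordinates
of one set to the same values in both $A_0$ and $A_1$. When $j$ sets remain,
let $e^{-M_j}$ be the product of the densities of the two restricted families.
We keep $M_j$ finite, with $M_j\le M_N(N/j)^{3s}$ whenever $j\ge1$.

Suppose $j>\eta N$. Then $\kappa=sM_j/j\le sM_N/(\eta^{3s+1}N)\le\frac12$. Apply
\eqref{eq:shearer} to both restricted families and to the free parts of the $j$
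remaining sets. For one such part $W$, the two values of $\Delta(W)$ add up to
at most $\kappa$. The corresponding functions $f_0,f_1$ satisfy
\[
2-2\,\E\sqrt{f_0f_1}=\E\big(\sqrt{f_0}-\sqrt{f_1}\big)^2
\le2\,\E\big(\sqrt{f_0}-1\big)^2+2\,\E\big(\sqrt{f_1}-1\big)^2\le2\kappa .
\]
Thus some $z$ has $f_0(z)f_1(z)\ge(1-\kappa)^2\ge e^{-3\kappa}$. Fixing $W$ to
$z$ gives $M_{j-1}\le M_j(1+3s/j)$. For $j\ge2$ this is at most
$M_j(j/(j-1))^{3s}$, as required.

The process ends with at most $\eta N$ sets remaining and both families
non-empty. Take $x$ and $y$ from these families.
\end{proof}

The second lemma says that, for an invariant polymatroid with moderate values,
a point of the sphere adds very little to a suitable set of points near its
antipode. The proof carries the point to its antipode in many small steps, much
as slowly turning projections carry a state in the quantum Zeno effect. All
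norms below are Euclidean.

\begin{lemma}\label{lem:sphere}
Let $d\ge1$ and $\ell\ge2$ be integers, and let $D=8d\ell$. There are a unit
vector $p\in\R^D$ and a finite set $Y$ of unit vectors, with
$\|y+p\|\le5.5/\sqrt\ell$ for all $y\in Y$, such that the following holds. If
$\rho$ is a polymatroid on the unit sphere that is invariant under orthogonal
maps and bounded above by $R$, then
\[
\rho(p\mid Y)\le\ell R/2^d .
\]
\end{lemma}

\begin{proof}
There is a binary linear code of length $8d$ and dimension $d$ whose non-zero
weights lie in $[2d,6d]$. Indeed, by Hoeffding's inequality a random generator
matrix fails with probability at most $(2^d-1)\cdot2e^{-d}<1$.

Choose mutually orthogonal subspaces $P,E_1,\ldots,E_\ell$ of $\R^D$ with
$\dim P=2$ and $\dim E_a=8d-1$. Put $\phi=\pi/\ell$, and in orthonormal
coordinates on $P$ set
\[
p_a=(\cos a\phi,\sin a\phi),\qquad q_a=(-\sin a\phi,\cos a\phi)
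\qquad(0\le a\le\ell).
\]
For $a\ge1$, take an orthonormal basis of $F_a=\R q_a\oplus E_a$ in which all
coordinates of $q_a$ equal $1/\sqrt{8d}$. Let each codeword act by changing the
signs of the coordinates in its support, and as the identity on $F_a^\perp$.
This defines a group $\Gamma_a$ of $2^d$ orthogonal maps, with
$|\sigma q_a\cdot q_a|\le\frac12$ for all $\sigma\in\Gamma_a\setminus\{1\}$.
Define
\[
Y_0=\{p_0\},\qquad
Y_a=\bigcup_{\sigma\in\Gamma_a\setminus\{1\}}\sigma Y_{a-1},\qquad
p=p_0,\qquad Y=Y_\ell .
\]

List $\Gamma_a$ as $\sigma_1,\ldots,\sigma_{2^d}$. By invariance and
submodularity,
\[
2^d\rho(Y_{a-1}\mid Y_a)
=\sum_j\rho\Big(\sigma_jY_{a-1}\,\Big|\bigcup_{h\ne j}\sigma_hY_{a-1}\Big)
\le\sum_j\rho\Big(\sigma_jY_{a-1}\,\Big|\bigcup_{h<j}\sigma_hY_{a-1}\Big)\le R,
\]
since the last sum telescopes. Now \eqref{eq:triangle} gives
$\rho(p\mid Y)\le\ell R/2^d$.

To locate $Y$, we show by induction that every $y\in Y_a$ satisfies
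\[
y\in P\oplus E_1\oplus\cdots\oplus E_a,\qquad |y\cdot q_a|\le\phi,\qquad
y\cdot p_a\ge1-\tfrac32a\phi^2 .
\]
This is clear for $a=0$. Let $y\in Y_{a-1}$. The identities
$p_a=p_{a-1}\cos\phi+q_{a-1}\sin\phi$ and
$q_a=q_{a-1}\cos\phi-p_{a-1}\sin\phi$ give
\[
|y\cdot q_a|\le2\phi,\qquad y\cdot p_a\ge y\cdot p_{a-1}-\tfrac12\phi^2-\phi^2 .
\]
As $y\perp E_a$, we can write $y=y'+(y\cdot q_a)q_a$ with $y'\perp F_a$. For
$\sigma\in\Gamma_a\setminus\{1\}$ we get $\sigma y=y'+(y\cdot q_a)\sigma q_a$.
This vector lies in the required subspace, and it satisfies
$\sigma y\cdot p_a=y\cdot p_a$ and $|\sigma y\cdot q_a|\le\phi$. The induction
is complete. Since $p_\ell=-p$, each $y\in Y$ has
$\|y+p\|^2=2-2y\cdot p_\ell\le3\pi^2/\ell<5.5^2/\ell$.
\end{proof}

\section{The gaps between $\beta$, $\beta^*$ and $\beta_1$}

We need a standard tail bound. Suppose $\xi\in\R^D$ has independent coordinates
with $\E e^{\lambda\xi_j}\le e^{\lambda^2/2}$ for all real $\lambda$. Averaging
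over a centered Gaussian $\lambda$ of variance $\frac12$ gives
$\E e^{\xi_j^2/4}\le\sqrt2$, and so
\begin{equation}\label{eq:tail}
\Pr\big[\|\xi\|>2\sqrt D\big]\le2^{D/2}e^{-D}<e^{-D/2}.
\end{equation}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:tradeoff}}

Theorem \ref{thm:main} follows from Theorem \ref{thm:tradeoff} with
$r=2+\epsilon$ and $k=\lfloor c'\sqrt{\log n/\log\log n}\rfloor$, for a small
$c'=c'(\epsilon)>0$. To prove Theorem \ref{thm:tradeoff} we may assume that
$\epsilon\le1$. By enlarging $C$ we may also assume that $k$ is large in terms of
$\epsilon$. Implicit constants in this subsection depend only on $\epsilon$.

Put $\theta=\epsilon/20$, and define $\tau$ by
$\Pr[\mathcal N(0,1)>\tau]=(1+4\theta)/r$. This probability is at most
$(1+\epsilon/5)/(2+\epsilon)<\frac12$, and $\tau^2\sim2\ln r$ as $r\to\infty$.
Hence $\tau>0$ and $\tau^2=\Omega(\log r)$ for all $r\ge2+\epsilon$. Set
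\begin{gather*}
d=\lceil3k\log r\rceil,\qquad s=\lceil5000d/\tau^2\rceil,\qquad
L=\big\lceil8s\,r^{k+1}(2/\theta)^{3s+1}\big\rceil,\\
\ell=\lceil(s\ln L)/d\rceil+16,\qquad D=8d\ell .
\end{gather*}
Then $s=O(k)$, $\log L=O(k\log r)$, $\ell=O(k)$ and $D=O(k^2\log r)$. Moreover,
\begin{equation}\label{eq:params}
L^s\le e^{D/8},\qquad s\le\theta L/r,\qquad e^{-D/2}\le1/L\le\theta/r .
\end{equation}

\begin{claim}\label{cl:vectors}
There are $g_1,\ldots,g_L\in\{-1,1\}^D$ such that every $z\in\R^D$ with
$\|z\|\le6/\sqrt\ell$ has $g_a\cdot z>\tau/2$ for fewer than $s$ indices $a$.
\end{claim}

\begin{proof}
Choose the vectors independently and uniformly. By \eqref{eq:tail},
\eqref{eq:params} and a union bound, with positive probability
$\|\sum_{a\in Q}g_a\|\le2\sqrt{sD}$ for every set $Q$ of $s$ indices. Fix such a
choice. If $g_a\cdot z>\tau/2$ for all $a\in Q$, then
\[
s\tau/2<2\sqrt{sD}\cdot6/\sqrt\ell=12\sqrt{8sd}.
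\]
This gives $s\tau^2<4608d$, contrary to the choice of $s$.
\end{proof}

We now define the network. Let $V$ consist of the points of norm at most $2$ in
the lattice $(\ell D)^{-1/2}\Z^D$. Rounding each coordinate, with a fixed rule
for ties, maps a unit vector $v$ to a point $\rd(v)\in V$ with
$\|v-\rd(v)\|\le1/(2\sqrt\ell)$. The lattice cubes centered at the points of $V$
lie in the ball of radius $3$, whose volume is at most $3^D(2\pi e/D)^{D/2}$.
Therefore
\[
n=|V|\le(13\sqrt\ell)^D=r^{O(k^2\log k)} .
\]
For $a\in[L]=\{1,\ldots,L\}$ let $S_a=\{u\in V:g_a\cdot u>0\}$. The edges of $H$
are
\begin{equation}\label{eq:edges}
\Big(i,\ \bigcup_{a\in I}S_a\setminus\{i\}\Big)
\qquad\text{for all $I\subseteq[L]$ with $|I|\ge L/r$ and all }
i\in\bigcap_{a\in I}S_a .
\end{equation}
There are at most $n2^L\le2^{r^{O(k)}}$ of them.

\begin{claim}
The network satisfies $\psi_f(H)\le r$ and $\beta(H)\le r$.
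\end{claim}

\begin{proof}
Each receiver is served by $S_a$ for at least $w=\lceil L/r\rceil$ indices $a$,
so $\psi_f(H)\le r$. For the rate we use a Reed--Solomon code. Take distinct
$\lambda_1,\ldots,\lambda_L$ in a field of order $2^b\ge L$. View each block of
$wb$ bits as a polynomial $x_u$ of degree less than $w$, and broadcast
$\sum_{u\in S_a}x_u(\lambda_a)$ for all $a\in[L]$. Every receiver obtains at
least $w$ values of the polynomial it wants, and interpolates. Thus
$\beta_{wb}(H)\le Lb\le r\cdot wb$ for all large $b$.
\end{proof}

Suppose now, for a contradiction, that $\beta^*=\beta^*(H)<r^k$. By
\eqref{eq:gamma} there is an unconfusable set $A\subseteq\{0,1\}^V$ of size
$2^{n-\beta^*}$. Its polymatroid has $\rho_A(V)=\beta^*<r^k$.

\begin{claim}\label{cl:implied}
Let $T\subseteq V$ and $i\in V\setminus T$. Let $I\subseteq[L]$ have size at
least $(1+\theta)L/r$. Suppose that $i\in S_a$ for all $a\in I$, and that each
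element of $T$ lies in $S_a$ for at most $s$ indices $a\in I$. Then
$\rho_A(i\mid T)\ge\frac12$.
\end{claim}

\begin{proof}
Let $J=V\setminus(T\cup\{i\})$. For $z\in\{0,1\}^J$ and $b\in\{0,1\}$, let
$\alpha_b(z)$ be the density of
\[
A_b(z)=\{x_T: x\in A,\ x_J=z,\ x_i=b\}\subseteq\{0,1\}^T .
\]
We first show that $\alpha_0(z)\alpha_1(z)<\exp(-4r^k)$ for every $z$. With
$\eta=\theta/2$, the choice of $L$ gives $\eta^{3s+1}|I|/(2s)\ge4r^k$. If the
inequality failed for some $z$, Lemma \ref{lem:agree} would apply to
$A_0(z),A_1(z)$ and the sets $S_a\cap T$, $a\in I$. It would yield $x,y\in A$
with $x_i\ne y_i$ that agree on $S_a\setminus\{i\}$ for at least
$(1-\theta/2)(1+\theta)L/r\ge L/r$ indices $a\in I$. These inputs are
confusable by \eqref{eq:edges}, which is impossible.

For $X$ uniform on $A$ we have
$\Pr[X_J=z]=2^{\beta^*-|J|}(\alpha_0(z)+\alpha_1(z))/2$. A bit that equals $1$
with probability $\mu$ has entropy at most $2\sqrt{\mu(1-\mu)}$. Hence
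\[
\Ent(X_i\mid X_J)\le2^{\beta^*-|J|}\sum_z\sqrt{\alpha_0(z)\alpha_1(z)}
\le(2/e^2)^{r^k}<\tfrac12 ,
\]
and \eqref{eq:marginal} completes the proof.
\end{proof}

Call a unit vector $v$ \emph{good} if $g_a\cdot v>\tau/2$ for at least
$(1+2\theta)L/r$ indices $a$.

\begin{claim}\label{cl:prob}
A uniformly random unit vector is good with probability at least $\theta/r$.
\end{claim}

\begin{proof}
Write $v=\xi/\|\xi\|$ with $\xi$ a standard Gaussian vector. If
$g_a\cdot\xi>\tau\sqrt D$ and $\|\xi\|\le2\sqrt D$, then $g_a\cdot v>\tau/2$. By
\eqref{eq:tail} and \eqref{eq:params}, this happens with probability at least
$(1+3\theta)/r$. On the other hand, the expected fraction of indices with
$g_a\cdot v>\tau/2$ is at most $(1+2\theta)/r+\Pr[v\text{ is good}]$.
\end{proof}

\begin{claim}\label{cl:antipode}
Let $v$ be good, and let $T\subseteq V$ satisfy $\|u+v\|\le6/\sqrt\ell$ for all
$u\in T$. Then $\rho_A(\rd(v)\mid T)\ge\frac12$.
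\end{claim}

\begin{proof}
Put $i=\rd(v)$. As $\ell\ge16$, we have $\|i+v\|\ge2-\frac18>6/\sqrt\ell$, so
$i\notin T$. Let $I$ be the set of indices $a$ with $g_a\cdot v>\tau/2$ and
$i\in S_a$. An index that meets the first condition but not the second has
$g_a\cdot(v-i)>\tau/2$. By Claim \ref{cl:vectors} there are fewer than $s$ of
these, so $|I|\ge(1+\theta)L/r$ by \eqref{eq:params}. If $u\in T\cap S_a$ and
$a\in I$, then $g_a\cdot(u+v)>\tau/2$. By Claim \ref{cl:vectors} again, each
$u\in T$ has fewer than $s$ such indices. Now apply Claim \ref{cl:implied}.
\end{proof}

Let $U$ be a Haar-random orthogonal map of $\R^D$. For a finite set $Z$ of unit
vectors, define
\[
\rho(Z)=\E\,\rho_A\big(\rd(UZ)\big).
\]
For each fixed $U$, the function $Z\mapsto\rho_A(\rd(UZ))$ is a polymatroid.
This is because taking images preserves unions, and maps an intersection into
the intersection of the images. Thus $\rho$ is a polymatroid, invariant under
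orthogonal maps and bounded by $r^k$.

Take $p$ and $Y$ from Lemma \ref{lem:sphere}. Every point of $\rd(UY)$ is within
$6/\sqrt\ell$ of $-Up$, and $Up$ is uniform on the sphere. Claims \ref{cl:prob}
and \ref{cl:antipode}, followed by Lemma \ref{lem:sphere}, give
\[
\frac{\theta}{2r}\le\E\,\rho_A\big(\rd(Up)\mid\rd(UY)\big)=\rho(p\mid Y)
\le\frac{\ell r^k}{2^d}\le\frac{\ell}{r^{2k}} .
\]
Hence $2^{2k-1}\le2\ell/\theta=O(k)$, which is false for large $k$. This proves
$\beta^*(H)\ge r^k$, and with it both theorems. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

If every receiver is served by one of $N$ sets, their parities form a code, so
$\beta_1\le N$. We find such sets by sampling. Suppose that a random set meets
each of at most $K$ requirements, $K\ge2$, with probability at least $\mu$. By a
union bound, some $\lceil(\ln K)/\mu\rceil$ sets meet all the requirements
between them. In each part we replace the receivers by few requirements.

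\begin{proof}[Proof of (i)]
We use greedy fingerprints in the style of Kleitman and Winston \cite{KW}. Let
the random set $S$ serve each receiver with probability at least $1/r$. Fix an
integer $h\ge1$ and put $\delta=(2n)^{-1/h}/r$. For $F\subseteq V$ define
\[
\overline F=\{j\in V:\Pr[j\in S,\ S\cap F=\emptyset]\le\delta\}.
\]
Consider a receiver who wants $i$ and has unknown set $T$. Start with
$F=\emptyset$, and add to $F$ an element of $T\setminus\overline F$ as long as
there is one. Each step lowers $\Pr[S\cap F=\emptyset]$ by more than $\delta$.
So we end with $F\subseteq T\subseteq\overline F$ and $|F|\le1/\delta$.

Let $S'$ be the intersection of $h$ independent copies of $S$. With probability
at least $r^{-h}$, all copies contain $i$ and miss $F$. For each
$j\in\overline F$, the probability that all copies contain $j$ and miss $F$ is
at most $\delta^h=r^{-h}/(2n)$. Hence, with probability at least $r^{-h}/2$, the
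set $S'$ contains $i$ and misses $\overline F$. In that case it serves the
receiver.

This requirement depends only on $(i,F)$, and there are at most
$n(n+1)^{1/\delta}\le(2n)^{2/\delta}$ such pairs. Therefore
\[
\beta_1(H)\le\big\lceil4r^{h+1}(2n)^{1/h}\ln(2n)\big\rceil .
\]
Take $h=\lceil\sqrt{\log n/\log r}\,\rceil$.
\end{proof}

\begin{proof}[Proof of (ii)]
Deleting a block that nobody wants changes no $\beta_t$: a code for the smaller
network can ignore it, and in a code for the larger one it can be fixed to zero.
So assume that every block is wanted. For each $t$, let $A$ be a largest set of
inputs that share a codeword in an optimal code. Then $\rho_A(V)\le\beta_t/t$. A
subsequential limit of these polymatroids is a polymatroid $\rho$ with
$\rho(V)\le2+\delta$, where $\delta=1/(4q)$. It satisfies $\rho(i\mid T)=1$ for
each receiver, and $\rho(\{j\})=1$ for all $j$.

By \eqref{eq:triangle}, $\rho(j\mid j')=\rho(\{j,j'\})-1$ is a pseudometric on
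$V$. Denote its closed balls by $B(j,\cdot)$. If a receiver wants $i$ and its
unknown set $T$ contains $j$, then $i$ and $j$ are at distance $1$. Also
$\rho(T)\le\rho(V)-1\le1+\delta$, so $T\subseteq B(j,\delta)$.

We apply the random partition of \cite{CKR}, analyzed as in \cite{MN}. Choose
$b\in\{0,\ldots,q-1\}$ and an ordering of $V$, uniformly and independently.
Assign each point to the first point within distance $(2b+1)\delta<\frac12$ of
it. Points at distance $1$ fall in different classes. The ball $B(j,\delta)$
lies in one class if the first point of $B(j,(2b+2)\delta)$ belongs to
$B(j,2b\delta)$. By the inequality of arithmetic and geometric means, this has
probability
\[
\frac1q\sum_{b=0}^{q-1}\frac{|B(j,2b\delta)|}{|B(j,(2b+2)\delta)|}\ge n^{-1/q}.
\]
Put each class into $S$ independently with probability $\frac12$. For $i,j$ at
distance $1$, the set $S$ contains $i$ and misses $B(j,\delta)$ with probability
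at least $n^{-1/q}/4$. A receiver with $T=\emptyset$ only needs $i\in S$. There
are at most $n^2$ requirements in all, and the bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graphs}}

We combine the complement of a Borsuk graph with the Hamming ball argument of
\cite[Section 3.2]{AHLSW}. Let $d$ be large, $\delta=d^{-10}$ and $L=d^3$. Let
$V$ be a $\delta$-net of the unit sphere of $\R^d$, of size
$n\le(3/\delta)^d$. Join distinct $u,v\in V$ in $G$ unless
$\|u+v\|\le2\delta$.

Choose independent standard Gaussian vectors $g_1,\ldots,g_L\in\R^d$. By
\eqref{eq:tail}, with probability $1-o(1)$ they all have norm at most $d$. The
probability that some $v\in V$ has $|g_a\cdot v|\le2\delta d$ for $3d$ indices
$a$ is at most $(3d^{10})^d(d^3\cdot2d^{-9})^{3d}=o(1)$. We can therefore fix
the vectors so that the following holds for every $v\in V$. For more than $L-3d$
indices $a$, the hyperplane $g_a^\perp$ strictly separates $v$ from all its
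non-neighbors $u\ne v$.

For $x\in\{0,1\}^V$, let $y(x)\in\{0,1\}^L$ list the parities of $x$ on the sets
$\{u:g_a\cdot u>0\}$. Suppose the receiver at $v$ confuses two inputs $x,x'$ of
even weight. They differ at $v$, at an odd number of its non-neighbors, and
nowhere else. Hence $y(x)$ and $y(x')$ differ in more than $L-3d$ places. So for
each $z\in\{0,1\}^L$, the even-weight inputs $x$ with $y(x)$ within Hamming
distance $(L-3d)/2$ of $z$ form an unconfusable set. For uniform $z$ its
expected density is $\frac14-o(1)$, because $d=o(\sqrt L)$. By \eqref{eq:gamma},
$\beta^*(G)\le2+o(1)$.

Suppose $\conf(G)$ has a proper coloring with $d$ colors. Give $v\in V$ the
color of the input $e_v$ that has a single $1$, at $v$. The closed
$\delta$-neighborhoods of the color classes cover the sphere. By the
Lyusternik--Shnirel'man theorem (see \cite{Mat}), one of any $d$ closed sets
covering the unit sphere of $\R^d$ contains an antipodal pair. Thus two vertices
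$u,v$ of the same color satisfy $\|u+v\|\le2\delta$. But then $e_u$ and $e_v$ are
confusable, a contradiction. Hence $\beta_1(G)>\log d$. Since
$\log n\le11d\log d$, the theorem follows. \qed

\section{Conclusions and open problems}

\begin{itemize}
\item At rate $2$, the largest possible value of $\beta^*$ is $\Theta(\log n)$.
At any fixed rate above $2$ it is at least $\exp((\log n)^{1/2-o(1)})$. We do
not know whether it can be $n^{\Omega(1)}$ with $\beta$ bounded. By Theorem
\ref{thm:upper}, such networks would need $\psi_f=n^{\Omega(1)}$ and $\beta$
bounded away from $2$.

\item Sampling gives $\beta_1\le\psi_f\ln m+1$. So with $\psi_f$ bounded,
super-polynomially many receivers are necessary for Theorem \ref{thm:main}. Can
an Index Coding instance of bounded rate have $\beta^*$ larger than every power
of $\log n$?

\item The factor $\log k$ in Theorem \ref{thm:tradeoff} comes only from
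discretizing the sphere at precision $1/\sqrt\ell$. Removing it would match
Theorem \ref{thm:upper}(i) up to the constant in the exponent.
\end{itemize}

\end{document}
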